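# Analysis of the trade-off between sensor redundancy and signal-to-noise ratio for estimating the dimension of a PCA model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Principal component analysis; Selection criteria; Sensor redundancy; Identifiability; Frisch scheme

## Abstract

This paper determines how much redundancy and signal strength are needed to estimate the dimension $q$ of a principal component model whose $m$ sensors have uncorrelated noises of unknown positive variances. Let $\kappa=m-q$, and let $\theta_r$ be the signal-to-noise ratio of the weakest source direction after the worst loss of $r$ sensors. We prove that no model with fewer sources has the same covariance matrix if $r\theta_r>\min(q-1,\kappa)$ for some $r$. No genericity or incoherence is assumed. The threshold is exact for $r=1$ and asymptotically exact for $r=o(\min(q-1,\kappa))$.

A polynomial-time criterion reaches this threshold for $r=1$, and for every $r<q$ when $q\le(m+1)/2$. In these cases, for $q\ge2$, a fixed relative margin and $O(m)$ independent Gaussian samples suffice. When relations are far fewer than sources, a computational gap appears. For $r$ of order $\kappa/\ln\kappa$, a ratio $\theta_r$ of order $\ln\kappa$ ensures identifiability. Under the bipartite planted clique conjecture, the worst-case threshold of polynomial-time criteria is then $\sqrt\kappa$, up to logarithmic factors.

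## 1. Introduction

Process monitoring by principal component analysis (PCA) separates the variations caused by a few sources from the redundancy relations that the sensors satisfy. The first decision is the number $q$ of sources. Mnassri, El Adel and Ouladsine [1] identified three obstacles to this decision: the noise, the independent or quasi-independent variables, and the amount of training data. They proposed to count relations in the inverse correlation matrix. Behind their comparison of criteria lies a more basic question. When the noise variances are unknown, for which processes can any criterion find $q$?

Earlier work falls into four groups. The first relies on eigenvalues. It includes the minimum description length (MDL) and imbedded error (IE) criteria [2,3], which assume white noise, and high-dimensional rules that allow unequal variances under conditions on the loadings [4,5]. The second relies on reconstruction. It includes the variance of reconstruction error (VRE) [6,7] and the improved unreconstructed variance (IUV) [1]. Their guarantees restrict the spread of the noise eigenvalues and of the signal eigenvalues, respectively.

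The third group estimates the noise variances. Iterative methods [8,9] need the Ledermann bound $\kappa(\kappa+1)/2\ge m$, whose strict form gives generic identifiability [10]. The condition of Anderson and Rubin [11] needs $m\ge2q+1$. The guarantees for minimum trace factor analysis and heteroskedastic PCA assume incoherent loadings [12,13], a property that making one sensor very accurate can destroy.

The fourth group seeks the smallest rank compatible with the covariance matrix, which is the Frisch problem [14]. Reiersøl [15] characterized the case of one relation, and the general problem is NP-hard [16]. Lower bounds are due to Guttman [17] and Ning et al. [14], and another convex relaxation is studied in [18]. Kelner et al. [19] rescale diagonal plus low-rank covariance matrices for sparse regression. We know of no earlier sharp signal-to-noise condition for the dimension that covers arbitrary loadings and every $q<m$.

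The objective of this paper is to provide such a condition. Theorem 1 shows that redundancy and signal-to-noise ratio enter through their product, with threshold $\min(q-1,m-q)$. The dimension can thus be determined beyond the Ledermann bound, where the noise variances generally cannot. Theorem 2 shows that finite-sample versions of the bounds in [17] and [14] reach the threshold for $r=1$, and for all $r<q$ when $q\le(m+1)/2$. These bounds are known; their exactness down to the threshold is the new point. Theorem 3 treats processes with few relations and gives a conditional computational limit.

Section 2 presents the model. Section 3 analyses the limitations of some criteria. Section 4 gives the main results and the proposed criterion. Examples and conclusions follow in Sections 5 and 6, and two appendices complete the proofs.

## 2. Process model and properties

Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order, and $\|\cdot\|$ is the Euclidean or operator norm. The subscript $-J$ indicates that the sensors in $J$ are deleted.

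### 2.1. Signal-to-noise ratio after a loss of sensors

The sample vector and its covariance matrix are

$$x=Fs+e\in\mathbb R^m,\qquad \Sigma=FF^T+D. \tag{1}$$

**Hypothesis 1.** The matrix $F\in\mathbb R^{m\times q}$ has rank $q$, with $1\le q<m$. The sources $s$ have identity covariance and are uncorrelated with the noise $e$. Both are centred, and the noise covariance $D=\mathrm{diag}(d_1,\dots,d_m)$ is positive definite.

Such a pair $(F,D)$ is called a process. It has $\kappa=m-q$ redundancy relations. With $f_j^T$ the $j$th row of $F$, define for $r\ge1$

$$\mathcal I_J=\sum_{j\notin J}\frac{f_jf_j^T}{d_j},\qquad \theta_r=\min_{|J|\le r}\lambda_{\min}(\mathcal I_J). \tag{2}$$

The ratio $\theta_r$ does not depend on the units of the sensors. It cannot decrease when a sensor is added or made more accurate. If $\theta_r>0$, then $r\le\kappa$.

### 2.2. Inverse representation of the sensors

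Let $v_j$ be the $j$th column of $\Sigma^{-1/2}$. For a diagonal matrix $\Delta=\mathrm{diag}(\delta_j)\succeq0$, put

$$A(\Delta)=\Sigma^{-1/2}\Delta\Sigma^{-1/2}=\sum_j\delta_jv_jv_j^T. \tag{3}$$

Then $\Sigma-\Delta\succeq0$ if and only if $A(\Delta)\preceq I$. The corank of $\Sigma-\Delta$ is the multiplicity of the eigenvalue 1 in $A(\Delta)$.

With $G=\Sigma^{-1/2}F$, we have $A(D)=I-GG^T$. The relations are represented by the $\kappa$-dimensional subspace $W=\ker G^T$. We write $P_W$, $P_\perp$ and $P_J$ for the orthogonal projectors onto $W$, $W^\perp$ and $\mathrm{span}\{v_j:j\in J\}$.

The smallest unreconstructed variance of sensor $j$, over all linear reconstructions from the other sensors, is $\psi_j=1/(\Sigma^{-1})_{jj}=\|v_j\|^{-2}$. Put $\Psi=\mathrm{diag}(\psi_j)$. The matrix inversion lemma gives

$$1-d_j/\psi_j=f_j^T(I+F^TD^{-1}F)^{-1}f_j/d_j\ \ge0. \tag{4}$$

**Lemma 1.** *Let $\tau=1/(1+\theta_r)$ and $|J|\le r$. Then*

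$$G^T(I-P_J)G\succeq(1-\tau)I_q. \tag{5}$$

*Moreover,*

$$\|P_\perp y\|^2\le\tau\|y\|^2\quad\text{for every linear combination } y \text{ of at most } r \text{ of the } v_j. \tag{6}$$

**Proof.** The range of $I-P_J$ is spanned by the columns of $\Sigma^{1/2}$ with indices outside $J$. Hence

$$G^T(I-P_J)G=F_{-J}^T(\Sigma_{-J})^{-1}F_{-J}=\mathcal I_J(I+\mathcal I_J)^{-1},$$

which gives Eq. (5). Every $w\in W^\perp$ has the form $Gz$, and $\|z\|\ge\|w\|$ because $\|G\|\le1$. Thus $\|(I-P_J)w\|^2\ge(1-\tau)\|w\|^2$. It follows that $\|P_\perp P_J\|^2=\|P_JP_\perp\|^2\le\tau$. ∎

### 2.3. Training data

**Hypothesis 2.** The available matrix $S$ satisfies $a\Sigma\preceq S\preceq\gamma a\Sigma$, for a known $\gamma\ge1$ and some $a>0$.

The proposed criteria are unchanged when $S$ is multiplied by a positive scalar, so we take $a=1$ in the proofs.

Let $S$ be the second moment matrix of $N$ independent Gaussian samples. The singular values of a standard Gaussian $N\times m$ matrix lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [20]. Hypothesis 2 therefore holds with probability at least $1-\alpha$ for

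$$\gamma=\Big(\frac{1+\varepsilon_N}{1-\varepsilon_N}\Big)^2,\qquad \varepsilon_N=\frac{\sqrt m+\sqrt{2\ln(2/\alpha)}}{\sqrt N}, \tag{7}$$

provided that $\varepsilon_N<1$.

## 3. Overview and limitations of some selection criteria

### 3.1. Principle of the VRE and IUV criteria

Let $\hat C$ project onto the first $\ell$ eigenvectors of the correlation matrix $R$, and let $\tilde C=I-\hat C$. The two criteria select the value of $\ell$ that minimizes, respectively,

$$\mathrm{VRE}=\sum_j\frac{(\tilde CR\tilde C)_{jj}}{\tilde C_{jj}^2},\qquad \mathrm{IUV}=\sum_j\frac{(\hat CR^{-1}\hat C)_{jj}}{(R^{-1})_{jj}\,\hat C_{jj}^2}. \tag{8}$$

### 3.2. Limitation at any signal-to-noise ratio

**Proposition 1.** *For every $\theta>0$, there are two processes with eight unit-variance sensors, $\theta_1\ge\theta$, and the same eigenvalues, whose dimensions are 3 and 6. Given the exact correlation matrix of the first, neither VRE nor IUV selects 3.*

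**Proof.** Let $H_4$ and $H_8$ be orthogonal Hadamard matrices, and let $0<\epsilon<1$. Let $R_1$ be block diagonal with blocks

$$H_4\,\mathrm{diag}(4-3\epsilon,\epsilon,\epsilon,\epsilon)H_4^T,\qquad H_4\,\mathrm{diag}(4-\epsilon^2-2\epsilon^3,\epsilon^2,\epsilon^3,\epsilon^3)H_4^T.$$

With noise variances $\epsilon$ and $\epsilon^3$ in the two blocks, it has three sources. Let $R_2$ have the same eigenvalues and the eigenvector matrix $H_8$. With white noise of variance $\epsilon^3$, it has six sources. Both matrices have unit diagonal.

Suppose that a block has noise variance $d$, nonzero signal eigenvalues at least $\lambda$, and an orthonormal loading matrix with squared row norms $h$. Then it has $\theta_1\ge(1-h)\lambda/d$. This gives $\theta_1\ge(1-\epsilon)/(2\epsilon)$ for $R_1$ and $\theta_1\ge(1-\epsilon)/(4\epsilon)$ for $R_2$.

For $R_1$, passing from $\ell=2$ to $\ell=3$ changes only the first block. Its contribution to VRE is $\epsilon\sum_{j\le4}1/\tilde C_{jj}$. This equals $16\epsilon/3$ for $\ell=2$. It is at least $8\epsilon$ for $\ell=3$, where the four entries $\tilde C_{jj}$ sum to 2.

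The IUV is $O(\epsilon)$ for $\ell=2$. For $\ell=3$, its first four numerators sum to at least $1/\epsilon$, and their denominators are at most $1/\epsilon$. Hence it is at least 1. Taking $\epsilon$ small completes the proof. ∎

In particular, no function of the eigenvalues alone, such as MDL or IE, is correct for both processes.

### 3.3. Limitation common to all criteria

A source seen by a single sensor gives $\theta_1=0$, and a source seen only faintly by the other sensors gives a small $\theta_1$. These are the situations that produce the independent and quasi-independent variables of [1].

**Proposition 2.** *For every Gaussian process with $q$ sources, there is a Gaussian process with $q-1$ sources (pure noise if $q=1$) such that the laws of $N$ independent samples are within $\sqrt{N\theta_1}/2$ in total variation.*

**Proof.** Choose a sensor $j$ and a unit vector $u$ with $u^T\mathcal I_{\{j\}}u=\theta_1$. Remove the contribution of the source $u^Ts$ from every sensor except $j$, and regard its contribution to sensor $j$ as noise. The new process has $q-1$ sources.

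Given $s$, the two sample vectors are Gaussian with covariance $D$, and their Kullback–Leibler divergence is $\theta_1(u^Ts)^2/2$. The divergence between the laws of $N$ samples is thus at most $N\theta_1/2$. Pinsker's inequality gives the claim. ∎

A criterion that controls overestimation can therefore find $q$ only if $\theta_1>0$. The next section determines how large $\theta_1$ must be and how additional redundancy lowers the requirement.

## 4. Proposed criterion: rescaled unreconstructed variance

### 4.1. Motivations and theory

**Theorem 1.** *Let $p=\min(q-1,m-q)$.*

1. *Under Hypothesis 1, suppose that for some $r\ge1$*
$$r\,\theta_r>p. \tag{9}$$
*Then $\mathrm{rank}(\Sigma-D')\ge q$ for every diagonal $D'$ with $0\preceq D'\preceq\Sigma$.*
2. *For all $1\le q<m$ and $0<\theta<p$, there are two processes with $m$ sensors, with $q$ and $q-1$ sources, which have the same covariance matrix and both satisfy $\theta_1\ge\theta$.*
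3. *There is an absolute constant $C$ such that the conclusion of part 2 holds with $\theta_r\ge\theta$ whenever $1\le r\le p$ and $0<r\theta<p-Cr\ln(\mathrm ep/r)$.*

Among the processes satisfying Eq. (9), the covariance matrix thus determines the dimension. Parts 2 and 3, proved in Appendix A, show that the constant is exact for $r=1$ and asymptotically exact for $r=o(p)$.

Part 1 rests on two eigenvalue bounds, one governed by $\kappa$ and the other by $q$. Both are obtained by deleting $r$ sensors at random, with suitably chosen probabilities. This is a use of Maurey's empirical method [21]. Related bounds for matrices whose small principal submatrices are positive semidefinite appear in [22].

**Lemma 2.** *Let $v_1,\dots,v_m$ be any vectors and $W$ any $\kappa$-dimensional subspace satisfying Eq. (6), with $0<\tau<1$. Let $B=\sum_j\delta_jv_jv_j^T$, where $\delta_j\ge0$. Then*

$$\mathrm{tr}(P_\perp B)\le\frac{\tau}{1-\tau}\,\kappa\|B\|. \tag{10}$$

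*If a unit vector $y$ lies in the span of eigenvectors of $B$ with eigenvalues at least $g>0$, then*

$$\|P_\perp y\|^2\le\tau\Big(1+\frac{\kappa\|B\|}{rg}\Big). \tag{11}$$

*In particular,*

$$\lambda_{\kappa+1}(B)\le\frac{\tau}{1-\tau}\,\frac{\kappa\|B\|}{r}. \tag{12}$$

**Proof.** Eq. (6) gives $(1-\tau)\|P_\perp v_j\|^2\le\tau\|P_Wv_j\|^2$. Multiplying by $\delta_j$ and summing gives Eq. (10).

For Eq. (11), put $Q=\tau I-P_\perp$ and $H=B^{1/2}QB^{1/2}$. Discard the zero terms of $B$. By increasing $\tau$ slightly and passing to the limit, we may assume that every $v_j^TQv_j$ is positive. Draw $j_1,\dots,j_r$ independently with probabilities

$$\pi_j=\delta_j\,v_j^TQv_j/\mathrm{tr}H.$$

For a fixed vector $z$, let $Y=\sum_{i=1}^r(\delta_{j_i}/\pi_{j_i})(v_{j_i}^Tz)\,v_{j_i}$. Each summand has mean $Bz$. Since $Y^TQY\ge0$ by Eq. (6),

$$0\le\mathbb E\,Y^TQY=r(r-1)\,z^TBQBz+r\,(\mathrm{tr}H)\,z^TBz.$$

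As $z$ is arbitrary and $\mathrm{tr}H\ge0$, this proves $(r-1)H+(\mathrm{tr}H)I\succeq0$.

Since $Q\preceq\tau P_W$, the positive eigenvalues of $H$ sum to at most $\tau\kappa\|B\|$. If $\lambda_{\min}(H)<0$, then $\mathrm{tr}H\le\tau\kappa\|B\|+\lambda_{\min}(H)$. In all cases, therefore,

$$H\succeq-\frac{\tau\kappa\|B\|}{r}\,I.$$

Write $y=B^{1/2}z$ with $\|z\|^2\le1/g$. Then $\tau-\|P_\perp y\|^2=z^THz\ge-\tau\kappa\|B\|/(rg)$, which is Eq. (11).

Finally, the span of the first $\kappa+1$ eigenvectors of $B$ contains a unit vector orthogonal to $W$. Applying Eq. (11) to it gives Eq. (12). ∎

**Lemma 3.** *Under Hypothesis 1, $\lambda_\kappa(A(\Psi))\ge1$. If $\theta=\theta_r>0$, then*

$$\lambda_{\kappa+1}(A(\Psi))\le\max\Big\{\frac1{1+\theta},\frac q{r\theta}\Big\}. \tag{13}$$

*If moreover $r<q$ and $\theta\ge1$, then*

$$\lambda_{\kappa+1}(A(\Psi))\le\frac q{1+r\theta}. \tag{14}$$

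**Proof.** By Eq. (4), $B=A(\Psi-D)\succeq0$, and

$$A(\Psi)=I-GG^T+B. \tag{15}$$

This gives the first assertion, which is Guttman's bound [17]. Since $\mathrm{tr}A(\Psi)=m$, we also have $\mathrm{tr}B=\mathrm{tr}\,GG^T\le q$.

Write $M=B/\mathrm{tr}B=\sum_j\pi_ju_ju_j^T$, where $u_j=v_j/\|v_j\|$ and $\pi$ is a probability vector. As $\theta_r>0$, at least two rows of $F$ are nonzero. By Eq. (4), $M$ has rank at least two, so $M\prec I$.

Draw $j_1,\dots,j_r$ independently from $\pi$, and let $J$ be the set of indices drawn. For a fixed vector $w$, put

$$z=(I+(r-1)M)^{-1}w,\qquad Y=\sum_{i=1}^r(u_{j_i}^Tz)\,u_{j_i}.$$

Then $\mathbb EY=rMz$ and $\mathbb E\|Y\|^2=r\,z^TM(I+(r-1)M)z=r\,w^TMz$. Since $Y$ lies in the range of $P_J$, we have $w^TP_Jw\ge2w^TY-\|Y\|^2$. Taking expectations gives

$$\mathbb EP_J\succeq rM(I+(r-1)M)^{-1}.$$

Averaging Eq. (5) over $J$ now yields

$$G^TTG\succeq(1-\tau)I_q,\qquad T=(I-M)(I+(r-1)M)^{-1}\succ0. \tag{16}$$

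We bound $A(\Psi)$ on the range of $TG$, which has dimension $q$. Let $y=TGc$ be a unit vector in it, and put $\mu=y^TMy$ and $t=r\mu/(1-\mu)$. By Eq. (16),

$$\|G^Ty\|^2=c^T(G^TTG)^2c\ge(1-\tau)\,c^TG^TTGc=(1-\tau)\,y^TT^{-1}y.$$

Here $T^{-1}=I+rM(I-M)^{-1}$. Jensen's inequality for the convex function $\mu\mapsto\mu/(1-\mu)$ gives $y^TT^{-1}y\ge1+t$. Since $\|G^Ty\|\le1$, it follows that $0\le t\le1/\theta$. Substituting into Eq. (15), with $\mu=t/(r+t)$, gives

$$y^TA(\Psi)y\le\varphi(t):=\frac{1-\theta t}{1+\theta}+\frac{qt}{r+t}.$$

By the Courant–Fischer theorem, $\lambda_{\kappa+1}(A(\Psi))$ is at most the maximum of $\varphi$ on $[0,1/\theta]$. Replacing $r+t$ by $r$ gives an affine upper bound, whose endpoint values are those in Eq. (13).

If $q\ge r+1$ and $\theta\ge1$, then

$$qr\theta(1+\theta)\ge r^2\theta^2+r\theta^2+r(r+1)\theta\ge(1+r\theta)^2.$$

This says that $\varphi'(1/\theta)\ge0$. Since $\varphi$ is concave, its maximum is then $\varphi(1/\theta)=q/(1+r\theta)$. ∎

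**Proof of Theorem 1, part 1.** Suppose that $L'=\Sigma-D'$ has rank less than $q$. Then $\|A(D')\|=\lambda_{\kappa+1}(A(D'))=1$. Eq. (12) gives $r\theta_r\le\kappa$. Condition (9) must therefore hold in the form $r\theta_r>q-1$.

If $r<q$, then $\theta_r>1$, and Eq. (14) gives $\lambda_{\kappa+1}(A(\Psi))<1$. However, $A(D')\preceq I$ implies $d_j'\|v_j\|^2\le1$ for all $j$. Hence $A(D')\preceq A(\Psi)$, a contradiction.

If $r\ge q$, let $J=\{j:d_j'>d_j\}$. The matrix $D'-D=FF^T-L'$ has at most $q$ positive eigenvalues, so $|J|\le r$. Outside $J$ we have $F_{-J}F_{-J}^T\preceq L'_{-J}$. Thus $F_{-J}$ has rank less than $q$, which contradicts $\theta_r>0$. ∎

### 4.2. Principle of the proposed RUV criterion

The rescaled unreconstructed variance (RUV) criterion combines two counts. For the first, put $\hat\Psi=\mathrm{diag}(1/(S^{-1})_{jj})$ and

$$\hat q_1=\#\{i:\lambda_i(\hat\Psi^{1/2}S^{-1}\hat\Psi^{1/2})<1/\gamma\}. \tag{17}$$

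The matrix in Eq. (17) is the inverse correlation matrix of [1], rescaled to have unit diagonal. For the second count, put

$$\rho=\max_{\Delta\text{ diagonal},\ 0\preceq\Delta\preceq S}\ \sum_{i=1}^m\min\{1,\gamma\lambda_i(S^{-1}\Delta)\},\qquad \hat q_2=m-\lfloor\rho\rfloor. \tag{18}$$

This is a semidefinite program, because the sum equals the maximum of $\mathrm{tr}Z$ under $Z\preceq I$ and $Z\preceq\gamma S^{-1/2}\Delta S^{-1/2}$. For $\gamma=1$, the two counts are the lower bounds of [17] and [14]. The selected dimension is

$$\hat q=\max(\hat q_1,\hat q_2). \tag{19}$$

The criterion uses neither $r$ nor $\theta_r$, and it does not depend on the units of the sensors.

### 4.3. Consistency of the proposed RUV criterion

**Theorem 2.** *Under Hypotheses 1 and 2, $\hat q\le q$. Equality holds if one of the following conditions is satisfied for some $r$:*

- *(a) $r<q$ and $1+r\theta_r>\gamma^2q$;*
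- *(b) $r\theta_r>\gamma^2q$ and $1+\theta_r>\gamma^2$;*
- *(c) $\theta_1>\gamma^2\kappa$.*

*For independent Gaussian samples, take $\gamma$ from Eq. (7). If one of the conditions holds with $1+\eta$ in place of $\gamma^2$, where $0<\eta\le1$, then $\hat q=q$ with probability at least $1-\alpha$ whenever*

$$N\ge144\,\eta^{-2}\big(\sqrt m+\sqrt{2\ln(2/\alpha)}\big)^2. \tag{20}$$

**Proof.** We have $\gamma^{-1}\Sigma^{-1}\preceq S^{-1}\preceq\Sigma^{-1}$, and hence $\Psi\preceq\hat\Psi\preceq\gamma\Psi$. Each eigenvalue in Eq. (17) is therefore within a factor $\gamma$ of the corresponding eigenvalue of $A(\Psi)$. By Lemma 3, the first $\kappa$ are at least $1/\gamma$, so $\hat q_1\le q$.

Condition (a) implies $\theta_r>1$. Under (a) or (b), Lemma 3 thus gives $\lambda_{\kappa+1}(A(\Psi))<\gamma^{-2}$, and so $\hat q_1=q$.

In Eq. (18), the choice $\Delta=D$ is feasible and gives $\kappa$ eigenvalues at least $1/\gamma$. Hence $\rho\ge\kappa$ and $\hat q_2\le q$. Every feasible $\Delta$ has $\|A(\Delta)\|\le\gamma$. Ky Fan's principle and Eq. (10) give

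$$\sum_{i>\kappa}\lambda_i(S^{-1}\Delta)\le\sum_{i>\kappa}\lambda_i(A(\Delta))\le\mathrm{tr}(P_\perp A(\Delta))\le\gamma\kappa/\theta_1.$$

Thus $\rho\le\kappa+\gamma^2\kappa/\theta_1$, which is less than $\kappa+1$ under (c).

Finally, Eq. (20) gives $\varepsilon_N\le\eta/12$. Then $\ln\gamma^2=8\,\mathrm{artanh}\,\varepsilon_N<\eta\ln2\le\ln(1+\eta)$. ∎

As $\gamma\to1$, conditions (a) and (c) cover Eq. (9) for $r=1$ and $q\ge2$, and for every $r<q$ when $q\le(m+1)/2$. The case $q=1$ is also covered. Indeed, $\theta_1>0$ makes $\Sigma$ non-diagonal, so $A(\Psi)$ has trace $m$, differs from $I$, and has an eigenvalue below 1.

For weak sources, with $\theta_r\ge\theta$, $\theta\le1/4$ and $r\theta\ge2q$, condition (b) holds with $\eta=\theta/2$. Hence $N=O(m/\theta^2)$ samples suffice at a fixed confidence level. The usual second moment argument [23] shows that this order cannot be improved.

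**Proposition 3.** *Let $0<\theta\le1/4$ and $2\le q\le r\le m/4$. Suppose that a criterion is correct with probability at least $2/3$ for all Gaussian processes with $q-1$ or $q$ sources and $\theta_r\ge\theta$. Then it needs $N>m/(64\theta^2)$ samples.*

**Proof.** Take $D=I$. Place $q-1$ sufficiently strong sources, with loadings in general position, on $\lfloor m/2\rfloor$ sensors. On the other $n=\lceil m/2\rceil$ sensors, place either no source or one source with loadings $\pm\sqrt{2\theta/n}$ having independent random signs. All these processes have $\theta_r\ge\theta$.

Let $\xi$ be an average of $n$ independent signs. If $N\le n/(32\theta^2)$, the second moment of the likelihood ratio is

$$\mathbb E(1-4\theta^2\xi^2)^{-N/2}\le\mathbb E\,e^{4N\theta^2\xi^2}\le(1-8N\theta^2/n)^{-1/2}\le2/\sqrt3.$$

The total variation distance between the two hypotheses is then less than $1/3$. ∎

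**Remark 1.** A variable uncorrelated with all the others can be represented by $f_j=0$. Adding such variables leaves conditions (a) and (b) unchanged for a given $\gamma$. Weak couplings can be absorbed in $\gamma$, since the first part of Theorem 2 is deterministic. One may retain each such variable as an additional component, as in [1]. By Proposition 2, this is a modelling convention that independent Gaussian samples cannot test.

### 4.4. Case of few redundancy relations

It remains to consider $\kappa\ll q$ and $r>1$. The data still determine $q$ if $r\theta_r>\gamma^2\kappa$. Indeed, by Eq. (12), $\kappa$ is then the largest $i$ such that $\lambda_i(S^{-1}\Delta)\ge1/\gamma$ for some $\Delta$ feasible in Eq. (18). This search is not convex, however.

To assess its difficulty, we use a special case of the bipartite planted clique conjecture of Brennan and Bresler [24, Conjecture 2.3]. As is customary in such reductions, real arithmetic and Gaussian sampling are taken to be exact.

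**Hypothesis 3.** Consider an $n^8\times n$ matrix of independent uniform signs. Under the alternative, a uniformly chosen submatrix with $n^3$ rows and $\lfloor\sqrt n/\ln n\rfloor$ columns is replaced by ones. No randomized polynomial-time test distinguishes the two cases with error probabilities tending to zero.

**Theorem 3.**

1. *Assume Hypotheses 1 and 2 with $\gamma=2$, and suppose that $\theta_r\ge800\,\kappa/\sqrt r$ for some $r$. Then $q$ can be computed from $S$ alone by solving at most $(\kappa+1)(m+1)$ semidefinite programs of size $O(m)$.*
2. *Assume Hypothesis 3. Let $m=n^8$ and $r=\lfloor c_0n/\ln n\rfloor$, where $c_0>0$ is a sufficiently small absolute constant. No criterion with polynomial time and sample size is correct with probability at least $2/3$, for all large $n$, on all Gaussian processes with $\kappa\in\{n,n+1\}$ and $\theta_r\ge\sqrt n/(20\ln n)$.*

The proof is given in Appendix B. In the setting of part 2, a ratio $\theta_r$ of order $\ln\kappa$ suffices with unlimited computation, and one of order $\sqrt{\kappa\ln\kappa}$ suffices in polynomial time. Under Hypothesis 3, the latter is optimal up to logarithmic factors.

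## 5. Illustrative examples

### 5.1. Two processes with the same eigenvalues

Both processes of Proposition 1 have $p=2$, and both satisfy $\theta_1>2$ when $\epsilon<1/9$. Given their exact covariance matrices, the RUV criterion returns 3 and 6. The second process has $\kappa(\kappa+1)/2=3<8$, so it violates the Ledermann bound required in [8].

### 5.2. Process with repeated instrumentation

Suppose that the sensors include $2r$ disjoint groups, each satisfying $\sum_jf_jf_j^T/d_j\succeq\beta I_q$. The remaining sensors are arbitrary. A loss of $r$ sensors leaves at least $r$ groups intact, so $\theta_r\ge r\beta$.

For $r<q$ and an exact covariance matrix, the RUV criterion is therefore correct if $\beta>(q-1)/r^2$. With 50 sources and 20 groups, it suffices that $\beta>0.49$, however unequal the noise variances are.

### 5.3. Process with an independent variable

In the first numerical example of [1], the fifth source is Gaussian and enters only the eighth variable. Hence $\theta_1=0$. Merging this source with the noise of that sensor gives a four-source process with exactly the same distribution. When the noise variances are unknown, the value 5 selected by IUV reflects the convention of Remark 1.

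## 6. Conclusions

Under unknown diagonal noise, the dimension of a PCA model is the minimum rank compatible with its covariance matrix as soon as $r\theta_r>\min(q-1,m-q)$. This threshold is exact for the loss of one sensor and asymptotically exact when $r$ is small compared with it. The RUV criterion reaches it for $r=1$, and for every $r<q$ when $q\le(m+1)/2$. By contrast, VRE, IUV and rules using only the eigenvalues of the correlation matrix can fail at every signal-to-noise ratio.

Three questions remain open. They concern the exact threshold when $r$ is comparable to $\min(q-1,m-q)$, the polynomial-time threshold at intermediate redundancy when $\kappa\ll q$, and the best sample size for a few very strong sources.

## Appendix A. Proof of the sharpness of the threshold

We first turn a configuration of vectors into a process. The covariance matrix obtained depends on the vectors but not on their weights.

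**Lemma A.1.** *Let $v_1,\dots,v_m$ have Gram matrix $\Gamma$, and suppose that any $r$ of them are linearly independent. Let $W$ be a subspace of dimension $k<m$ for which Eq. (6) holds with $\sigma<1$ in place of $\tau$. Suppose that some weights $\delta_j\ge0$ satisfy*

$$\sum_j\delta_jv_jv_j^T=P_W+E,\qquad 0\preceq E\preceq cP_\perp,\quad c<1.$$

*Then, for $0<\epsilon\le1$, the matrix $\Sigma_\epsilon=(\Gamma+\epsilon I)^{-1}+\epsilon I$ is the covariance matrix of a process with $m-k$ sources and*

$$1/(1+\theta_r)\le c+\sigma+O(\epsilon). \tag{A.1}$$

*The implied constant is polynomial in $\max_j\delta_j$, $\|\Gamma\|$ and $\max_{|J|=r}\|\Gamma_{JJ}^{-1}\|$.*

**Proof.** Put $\Delta=\mathrm{diag}(\delta_j)$ and $\Delta_\epsilon=\Delta(I+\epsilon\Delta)^{-1}$. Then

$$I-\Delta_\epsilon^{1/2}(\Gamma+\epsilon I)\Delta_\epsilon^{1/2}=(I+\epsilon\Delta)^{-1/2}(I-\Delta^{1/2}\Gamma\Delta^{1/2})(I+\epsilon\Delta)^{-1/2}.$$

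The right side is positive semidefinite with corank $k$. Thus $(\Gamma+\epsilon I)^{-1}-\Delta_\epsilon$ has the form $FF^T$ with rank $m-k$. Take $D=\Delta_\epsilon+\epsilon I$.

Let $|J|=r$, and note that the assumptions imply $r\le k$. The eigenvalues of $D_{-J}((\Sigma_\epsilon)_{-J})^{-1}$ consist of $k-r$ ones and the eigenvalues of $(I+\mathcal I_J)^{-1}$. Its $(k-r+1)$th eigenvalue is therefore $1/(1+\lambda_{\min}(\mathcal I_J))$.

We have $D=\Delta+O(\epsilon)$. By block inversion, $((\Sigma_\epsilon)_{-J})^{-1}$ is within $O(\epsilon)$ of the Schur complement of $\Gamma_{JJ}$ in $\Gamma$. That complement is the Gram matrix of the vectors $(I-P_J)v_j$, $j\notin J$. Both errors have the stated polynomial dependence. Weyl's inequality, applied to each factor in turn, gives

$$\frac1{1+\lambda_{\min}(\mathcal I_J)}=\lambda_{k-r+1}\big((I-P_J)(P_W+E)(I-P_J)\big)+O(\epsilon).$$

The eigenvalue on the right is at most $c+\lambda_{k-r+1}(P_W-P_WP_JP_W)$. By Eq. (6), $P_WP_JP_W$ has $r$ eigenvalues at least $1-\sigma$. This proves Eq. (A.1). ∎

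For an integer $1\le b\le p$, consider the following vectors of $\mathbb R^{b+1}\oplus\mathbb R^{\kappa-b}$:

- the coordinate vectors $\xi_0,\dots,\xi_b$ of the first space;
- an orthonormal basis $g_1,\dots,g_b$ of its hyperplane orthogonal to $\mathbf 1=(1,\dots,1)^T$;
- the coordinate vectors of the second space, always with weight 1;
- $q-1-b$ additional vectors, always with weight 0.

There are $m$ vectors in total. Giving weight 1 to the $\xi_i$ and 0 to the $g_i$ produces the identity matrix. Provided that any $r$ vectors are independent, Lemma A.1 applies with $k=\kappa+1$ and $c=\sigma=0$. It gives a process with $q-1$ sources and $\theta_r\to\infty$ as $\epsilon\to0$.

Giving weight 1 to the $g_i$ and 0 to the $\xi_i$ produces the projector onto $W=\mathbf 1^\perp\oplus\mathbb R^{\kappa-b}$. This yields a process with $q$ sources, $c=0$ and the same covariance matrix. It remains to choose the vectors and bound $\sigma$.

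### A.1. Case of $r=1$

Take $b=p$, and let the additional vectors be copies of $g_1$. Only the $\xi_i$ lie outside $W$, and $\|P_\perp\xi_i\|^2=1/(p+1)$. Eq. (A.1) gives $\liminf_{\epsilon\to0}\theta_1\ge p$. This proves part 2 of Theorem 1. ∎

### A.2. Case of general $r$

If $C$ is large enough, the assumption of part 3 forces $r\le p/2$. Take $b=p-r$. Since $\kappa-b\ge r$, the additional vectors can be chosen in the second space so that any $r$ vectors of that space are independent.

Choose $U=[g_1,\dots,g_b]$ uniformly at random. Let $\omega$ be the maximum of $|z^TUz'|$ over unit vectors $z,z'$ with at most $r$ nonzero entries each. For fixed $z,z'$, concentration on the sphere gives

$$\Pr(|z^TUz'|>t)\le2e^{-bt^2/2}.$$

Take a $1/4$-net of the unit sphere on each support. This requires at most $(9\mathrm e(b+1)/r)^r$ points for each of $z,z'$, and $\omega$ is at most twice the maximum over the nets. By the union bound, some $U$ satisfies

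$$\omega^2\le C'r\ln(\mathrm ep/r)/p,$$

where $C'$ is absolute. For $C$ large, $\omega<1$, so any $r$ of the vectors are independent.

The first component of a combination $y$ of $r$ vectors has the form $z+Uz'$, with $z,z'$ sparse as above. Hence

$$\|y\|^2\ge\|z\|^2+\|z'\|^2-2\omega\|z\|\|z'\|\ge(1-\omega^2)\|z\|^2,$$

whereas $\|P_\perp y\|^2=(\mathbf 1^Tz)^2/(b+1)\le r\|z\|^2/(b+1)$. We may therefore take $\sigma=r/((1-\omega^2)(b+1))$, which is below 1 for $C$ large. Eq. (A.1) gives

$$\liminf_{\epsilon\to0}r\theta_r\ge(1-\omega^2)(b+1)-r\ge p-Cr\ln(\mathrm ep/r).$$

This proves part 3 of Theorem 1. ∎

## Appendix B. Proof of the computational thresholds

### B.1. Polynomial-time criterion

In this subsection, $v_j$ is the $j$th column of $S^{-1/2}$. Let $\mathcal A$ be the set of matrices $\sum_j\delta_jv_jv_j^T\preceq I$ with $\delta_j\ge0$. For a subspace $U$, define the semidefinite program

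$$\mathrm{val}(U)=\max_{A\in\mathcal A}\ \min_{y\in U,\ \|y\|=1}y^TAy.$$

Start from $i=0$, $A_0=0$ and $U_0=\{0\}$, and repeat the following steps.

1. Among the $v_j\notin U_i$, choose one maximizing $\mathrm{val}(U_i+\mathbb Rv_j)$. Let $V$ be spanned by the first $i+1$ eigenvectors of an optimal matrix.
2. If $\mathrm{val}(V)<1/4$, return $m-i$.
3. Otherwise, let $A_{i+1}$ be optimal for $V$, let $U_{i+1}$ be spanned by its first $i+1$ eigenvectors, and increase $i$.

Trying every column as a starting direction is a device from sparse PCA [25]. Throughout the iteration, $A_i\succeq P_{U_i}/4$.

The matrix $S^{-1/2}\Sigma^{1/2}$ has squared singular values in $[1/2,1]$. Let $W$ now denote the image under this matrix of the subspace of Section 2.2. Then Eq. (6) holds with $\sigma=2/(1+\theta_r)$ in place of $\tau$. Also, $A_*=S^{-1/2}DS^{-1/2}$ belongs to $\mathcal A$ and satisfies $A_*\succeq P_W/2$.

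Put $\chi=\sigma\kappa/\sqrt r$. By assumption, $\sigma\le\chi\le1/400$. Eq. (10) gives $\mathrm{tr}(P_\perp A)\le2\sigma\kappa$ on $\mathcal A$. Eq. (12) gives $\lambda_{\kappa+1}(A)\le2\chi<1/4$ on $\mathcal A$, so the iteration stops if it reaches $i=\kappa$.

Suppose that $i<\kappa$, and put $P=I-P_{U_i}$. Then

$$\mathrm{tr}(PP_W)=\kappa-i+\mathrm{tr}(P_{U_i}P_\perp)\le\kappa-i+8\sigma\kappa.$$

Since $A_*\preceq2P_W+2P_\perp A_*P_\perp$, it follows that

$$\sum_jd_j\|Pv_j\|^2=\mathrm{tr}(PA_*)\le2(\kappa-i)+20\sigma\kappa.$$

On $W\cap U_i^\perp$, which has dimension at least $\kappa-i$, the Rayleigh quotient of $A_*$ is at least $1/2$. Hence

$$\sum_jd_j(Pv_j)^TA_*(Pv_j)=\mathrm{tr}\big((PA_*P)^2\big)\ge(\kappa-i)/4.$$

Comparing the two sums, some unit vector $w=Pv_j/\|Pv_j\|$ satisfies

$$w^TA_*w\ge g_0:=1/(8+80\sigma\kappa).$$

Let $y=u+tw$ be a unit vector with $u\in U_i$. Then $\sqrt{g_0}\,|t|\le\|A_*^{1/2}y\|+\|u\|$, and so

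$$g_0\le2\,y^TA_*y+3\|u\|^2\le24\,y^T\frac{A_*+A_i}{2}\,y.$$

The value found in step 1 is thus at least $g_0/24$. By Eq. (11), every unit vector $y\in V$ satisfies

$$\|P_\perp y\|^2\le\sigma+\frac{24\sigma\kappa(8+80\sigma\kappa)}r\le193\chi+1920\chi^2<\frac12.$$

Consequently $y^TA_*y\ge1/4$ on the unit sphere of $V$, and the iteration continues. It therefore returns $m-\kappa=q$. This proves part 1 of Theorem 3. ∎

### B.2. Limitation of polynomial-time criteria

Planted cliques were used to prove limits for sparse PCA in [26]. Here the clique will create one additional exact relation.

Let $b_1,\dots,b_m\in\{\pm1\}^n$ be the rows of the matrix in Hypothesis 3. Put $t=\lfloor\sqrt n/\ln n\rfloor$ and $\nu=2/t$. Draw independent uniform vectors $a_j\in\{\pm1\}^n$, and set

$$v_j=n^{-1/2}(a_j,\sqrt\nu\,b_j)\in\mathbb R^{2n}.$$

Form the matrix $\Sigma_\epsilon$ of Lemma A.1 with $\epsilon=2^{-n}$. This takes polynomial time. We verify the assumptions of that lemma with probability tending to one, conditionally on the planted rows and columns if there are any.

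*Weights.* The unplanted rows and the planted rows form groups of at least $n^3$ independent, identically distributed vectors. We claim that, in each group, the mean of $v_jv_j^T$ lies in the convex hull of the observed matrices. Arguments of the following kind are used for random cubature [27].

A centred linear functional $f$ of $v_jv_j^T$ is a polynomial of degree at most two in independent signs. Bonami's inequality [28] gives $\mathbb Ef^4\le81(\mathbb Ef^2)^2$. Hölder's inequality then gives $\mathbb E|f|\ge(\mathbb Ef^2)^{1/2}/9$. Since $\mathbb Ef_+=\mathbb E|f|/2$, the Cauchy–Schwarz inequality yields $\Pr(f\ge0)\ge1/324$.

By the epsilon-net theorem [29], if the ratio of sample size to dimension tends to infinity, then with probability tending to one the sample meets every half-space of probability at least $1/324$. The dimension here is $O(n^2)$. Thus no hyperplane strictly separates the mean from the sample, which proves the claim.

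Multiplying the convex weights by $n$, the unplanted group realizes the matrix $I_n\oplus\nu I_n$. Without a clique, we therefore take $W=\mathbb R^n\oplus\{0\}$ and $c=\nu$.

With a clique, let $w$ be the normalized indicator of its columns, and let $\Pi$ project onto the other columns. The planted group realizes $I_n\oplus(2ww^T+\nu\Pi)$. Give this matrix the coefficient $(1-\nu)/(2-\nu)$ in a convex combination with $I_n\oplus\nu I_n$. The result is the identity on $W=\mathbb R^n\oplus\mathbb Rw$ and has norm at most $c=\nu$ on $W^\perp$.

*Angles.* For $c_0$ small, the restricted isometry property of sign matrices [30] states that, with probability tending to one,

$$\tfrac n2\|z\|^2\le\Big\|\sum_jz_ja_j\Big\|^2\le\tfrac{3n}2\|z\|^2$$

for all $z$ with at most $r$ nonzero entries. The same holds for the rows $b_j$ before planting. In particular, any $r$ of the $v_j$ are independent, and $y=\sum_jz_jv_j$ satisfies $\|y\|^2\ge\|z\|^2/2$.

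Projecting a planted row orthogonally to $w$ gives the original row with the planted columns set to zero. Treating the two groups separately therefore gives $\|P_\perp y\|^2\le3\nu\|z\|^2$. This bound also holds without a clique. Hence Eq. (6) holds with $\sigma=6\nu$ in both cases.

*Conclusion.* We have $\delta_j\le n$, $\|\Gamma\|\le2m$ and $\|\Gamma_{JJ}^{-1}\|\le2$. For large $n$, Lemma A.1 gives $1/(1+\theta_r)\le8\nu$, and so

$$\theta_r\ge t/16-1\ge\sqrt n/(20\ln n).$$

The process has $n$ relations without a clique and $n+1$ with one. Suppose that a criterion as in part 2 of Theorem 3 exists. Run it on $n$ independent training sets drawn from $\mathcal N(0,\Sigma_\epsilon)$, and take the majority answer. This detects the clique in polynomial time with error probabilities tending to zero, contrary to Hypothesis 3. ∎
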